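\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mcn}{M$^3$N}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LP}{\mathrm{LP}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\comp}{comp}

\title{The Local Relaxation Is Optimal up to a Constant\\ on Every Markov Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a max-margin Markov network (\mcn) requires inference, and on a graph with cycles inference is commonly relaxed to a linear program over locally consistent marginals. Existing lower bounds for approximate inference apply to special graphs, and do not say whether a different algorithm could do much better on a given one. Assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), we show that none can. Fix any network with cliques of size at most $r$, with arbitrary weights and arbitrary parameter tying, and let the number of states $s$ grow. Every algorithm that runs in time $O(s^C)$ has an approximation ratio at least the integrality gap of the local relaxation on that network, divided by $O_r(C^{r-1})$. This dependence on $C$ is tight already for pairwise networks. On every graph with untied potentials, the best polynomial-time ratio is therefore the degeneracy up to a constant. In particular, Max-2-CSP on $t$ variables has no $o(t)$-approximation in time $f(t)s^{O(1)}$. To our knowledge this was previously known only under an average-case hypothesis on planted cliques. The proof rests on a new reduction which spends part of an exponential time budget on hashing pairs of partial assignments. We derive matching bounds for the log partition function and for max-margin training.
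\end{abstract}

\section{Introduction}
\label{sec:intro}

A structured predictor assigns one of $s$ states to each of the $t$ nodes of a network. A labeling $\yb$ is scored by adding up potentials on the cliques:
\begin{equation}
\label{eq:score}
 \theta(\yb)=\sum_{c\in\Ccal}\omega_c\,\theta_{\sigma(c)}(y_c).
\end{equation}
Here $\omega_c$ is a weight, and cliques of the same type $\sigma(c)$ share a table of potentials. The two standard ways of learning such a model depend on two inference problems. Max-margin Markov networks (\mcn s, \cite{TGK04}) need the best score, and conditional random fields (CRFs, \cite{LMP01}) need the partition function:
\begin{equation}
\label{eq:oracles}
 M(\theta)=\max_{\yb}\theta(\yb),\qquad Z(\theta)=\sum_{\yb}\exp\theta(\yb).
\end{equation}

Zhang, Saha and Vishwanathan \cite{ZSV10} showed that $O(1/\sqrt\epsilon)$ rounds of inference suffice to train an \mcn\ to accuracy $\epsilon$. They assumed that the graph makes inference tractable, and they closed by asking for lower bounds, including their dependence on the topology of the graph. The dependence on $\epsilon$ has since been settled, up to logarithms, for the closely related matrix games \cite{KOS26,KS24}. This paper is about the topology.

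For exact inference the governing parameter is treewidth \cite{CSH08,Grohe07,CRZ18}. When the treewidth is large one has to approximate. The original \mcn\ formulation already does so, by asking only that the clique marginals agree where they overlap \cite{TGK04}. This \emph{local relaxation} also underlies tree-reweighted message passing \cite{WJ08}, and its effect on learning is studied in \cite{KP07,FJ08}. For nonnegative potentials its quality on a network $A$ is measured by its integrality gap, $\gap(A)$. One could hope to do much better with higher levels of a hierarchy, with semidefinite programs, or with a method designed for the particular network.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|l}
\hline
Source & Assumption & Networks covered & Ratio ruled out\\
\hline\hline
Dinur, Manurangsi \cite{DM18} & Gap-ETH & complete graphs & $t/2^{(\log t)^{1/2+\epsilon}}$\\
Manurangsi et al.\ \cite{MRS21} & strongish planted clique & complete graphs & $o(t)$\\
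Romero et al.\ \cite{RWZ21} & Gap-ETH & e.g.\ tournaments & $1+\epsilon$\\
\cite{LM24,MZ24} & $\mathrm{NP}\not\subseteq\mathrm{BPP}$ & some graphs of degree $d$ & $\Omega(d)$\\
\hline
Corollary~\ref{cor:graphs} & Gap-ETH & every graph & $\text{degeneracy}/O(C)$\\
Theorem~\ref{thm:main} & Gap-ETH & every network & $\gap(A)/O_r(C^{r-1})$\\
\hline
\end{tabular}
\caption{Lower bounds for approximating $M(\theta)$ when the number of states $s$ may be large. Here $t$ is the number of nodes, $r$ bounds the clique size, and the last two rows concern time $O(s^C)$. For fixed $C$ they are matched, up to a constant, by forests and by the local relaxation respectively.}
\label{tab:compare}
\end{table}

Table~\ref{tab:compare} lists the known obstacles to this hope. On the complete graph, spanning trees give a ratio of $O(t)$. Dinur and Manurangsi \cite{DM18} came within a factor $t^{o(1)}$ of this under Gap-ETH. Manurangsi, Rubinstein and Schramm \cite{MRS21} removed that factor, through densest subgraph, by introducing a strong average-case hypothesis. The bounds for degree $d$ are tight, but the graph is chosen by the reduction. Romero, Wrochna and \v{Z}ivn\'y \cite{RWZ21} studied arbitrary weighted and tied networks. They gave a general sufficient condition for an approximation scheme, and proved hardness for some classes that violate it. In the complementary setting, where the tables are fixed and the network varies, Raghavendra \cite{Rag08} showed that one semidefinite relaxation is always optimal under the Unique Games Conjecture.

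In this paper we prove a universality theorem for the setting where the network is fixed and the tables vary. Under Gap-ETH, \emph{on every network, the best approximation ratio available in polynomial time is the integrality gap of the local relaxation, up to a constant factor}. Three features of this result are worth noting. First, it holds for each network separately, even against algorithms that are tailored to that network and spend unlimited time preprocessing it. Second, it allows any tying of parameters, although tying can change the answer completely. Finally, it determines what extra time can buy: on pairwise networks, time $s^C$ improves the ratio by a factor of at most $O(C)$, and on complete graphs this improvement is attained.

The technical core is a reduction from satisfiability to graphs that either contain a large clique or are sparse on all small sets (Section~\ref{sec:sparse}). We combine such graphs with integrality gap instances in Section~\ref{sec:inference}, and apply the result to training in Section~\ref{sec:training}. Section~\ref{sec:discussion} discusses what remains open. The longer proofs are in the appendix.

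\section{Sparsification Technique with Pairwise Hashing}
\label{sec:sparse}

We need one hypothesis, one notion of sparsity, and one lemma from extremal graph theory. Call a formula with $m$ clauses \emph{$\delta$-far} if every assignment violates at least $\delta m$ clauses. Randomized algorithms may err with probability $1/3$.

\begin{definition}[Gap-ETH \cite{Dinur16,MR17}]
\label{def:geth}
Gap-ETH asserts the existence of constants $\rho,\delta\in(0,1)$ and $d_0$ with the following property. Consider 3-CNF formulas with $m$ clauses in which each variable occurs at most $d_0$ times. No randomized algorithm running in time $O(2^{\rho m})$ distinguishes the satisfiable ones from the $\delta$-far ones.
\end{definition}

This is equivalent to the usual formulation, by sampling clauses and applying the degree reduction of \cite{PY91}. We fix $\rho,\delta,d_0$ and treat them as absolute constants.

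\begin{definition}
\label{def:sparse}
A \emph{$t$-colored graph} is a graph $B$ with a proper vertex coloring $\col$ by the colors $[t]=\{1,\dots,t\}$. It is \emph{$\Delta$-sparse} if every nonempty set $\Gamma$ of at most $t$ vertices contains a vertex whose neighbors in $\Gamma$ have fewer than $\Delta$ distinct colors.
\end{definition}

The set $\Gamma$ may contain many vertices of one color. This is what lets us handle tied parameters later.

\begin{lemma}[Paths of length three {\cite{SSV05}; see \cite[Section 5]{FS11}}]
\label{lem:paths}
For every $\zeta>0$ there is $\eta\in(0,1)$ such that the following holds. If a bipartite graph has $P$ vertices on each side and at least $\zeta P^2$ edges, then there are sets $X$ on the left and $Y$ on the right, each of size at least $\eta P$, such that for all $x\in X$ and $y\in Y$ there are at least $\eta P^2$ pairs $(x',y')$ for which $xy'$, $x'y'$ and $x'y$ are all edges.
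\end{lemma}

Our goal is to turn a formula into a $t$-colored graph that has a $t$-clique if the formula is satisfiable and is $\Delta$-sparse if the formula is $\delta$-far. The point is that $\Delta$ must not depend on $t$.

As in \cite{CCK17,DM18}, each color is given a random set of clauses, vertices are assignments satisfying these clauses, and edges require agreement. The difficulty is that $t$ may be far larger than $\Delta$. A subgraph of degree $\Delta$ can then look like a tree locally, and agreement along its edges does not readily yield a global assignment. We therefore add random constraints which a true solution survives only with probability $2^{-\rho m/2}$, and we repeat the reduction to make up for this. Hashing away unwanted solutions goes back to Valiant and Vazirani \cite{VV86}, and was used in exponential-time reductions in \cite{CIKP08,App17}. Our constraints are placed on \emph{pairs} of small partial assignments and are shared by all colors. A true solution pays the same price however large $t$ is. A spurious subgraph pays for every distinct pair that it uses.

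The construction has integer parameters $t$, $q$ and $D$. They are held fixed as $m\to\infty$, and constants in $O(\cdot)$ and $o(\cdot)$ with respect to $m$ may depend on them. Let
\[
 \Bcal=[q]^t,\qquad P=|\Bcal|=q^t,\qquad h=\lfloor \rho m/P^2\rfloor .
\]
Elements of $\Bcal$ are called \emph{blocks}. Color $v$ \emph{owns} block $b$ if $b_v=1$. Thus each color owns $P/q$ blocks, and different colors own a uniformly random block independently.

Each clause $a$ receives an independent, uniformly random \emph{signature} $\tau_a\in\Bcal^D$. We say that a block \emph{contains} $a$ if it appears in $\tau_a$. A \emph{value on} block $b$ is an assignment to the variables of the clauses contained in $b$ that satisfies all these clauses. Values on different blocks are regarded as different. Two values are \emph{consistent} if they agree on their common variables.

We take $D$ divisible by $4$ and split each signature into quarters, $\tau_a=(\tau_a^1,\tau_a^2,\tau_a^3,\tau_a^4)$. For each variable $z$, fix in advance a clause $a(z)$ in which it occurs. The \emph{spliced signature} of an occurrence of $z$ in $a$ is $(\tau_a^1,\tau_a^2,\tau_{a(z)}^3,\tau_{a(z)}^4)$. The signatures are \emph{regular} if every element of $\Bcal^D$ is
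\begin{equation}
\label{eq:regular}
\begin{gathered}
\text{the signature of at most } 2m/P^D \text{ clauses, and}\\
\text{the spliced signature of at most } 4m/P^D \text{ occurrences.}
\end{gathered}
\end{equation}
Spliced signatures are uniform, so these two counts have means $m/P^D$ and at most $3m/P^D$. Their variances are $O(m)$, because each signature affects $O(d_0)$ occurrences. By Chebyshev's inequality the signatures are regular with probability $1-o(1)$. Given the signatures, Algorithm~\ref{alg:reduction} builds the graph.

\begin{algorithm}[t]
\caption{Sparsification by pairwise hashing}
\label{alg:reduction}
\KwIn{A 3-CNF formula with $m$ clauses, and signatures $\{\tau_a\}$.}
\KwOut{A $t$-colored graph $B$.}
Declare each unordered pair of distinct values \emph{allowed}, independently with probability $2^{-h}$\;
\ForEach{color $v\in[t]$}{
 Collect the clauses contained in the blocks owned by $v$\;
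 Create a vertex of color $v$ for each assignment to the variables of these clauses that satisfies all of them. By restriction, this vertex \emph{holds} one value on each block owned by $v$\;
}
Join two vertices $\beta,\beta'$ of different colors if, for every value $T$ held by $\beta$ and every value $T'\neq T$ held by $\beta'$, the pair $\{T,T'\}$ is consistent and allowed\;
\end{algorithm}

With regular signatures, a set of $\varphi P$ blocks contains at most $2D\varphi m$ clauses. Hence $B$ has at most $t\,2^{6Dm/q}$ vertices, there are at most $P\,2^{6Dm/q}$ values, and the algorithm runs in time $2^{12Dm/q}\,\mathrm{poly}(m)$.

A satisfying assignment restricts to $P$ mutually consistent values. If all pairs of them are allowed, its restrictions to the $t$ colors form a clique. So for a satisfiable formula,
\begin{equation}
\label{eq:complete}
 \Pr[B\text{ has a $t$-clique}]\ \ge\ 2^{-hP^2/2}\ \ge\ 2^{-\rho m/2}.
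\end{equation}
The substance lies in the converse.

\begin{theorem}[Soundness]
\label{thm:sound}
There are absolute constants $D$ and $\kappa$ such that the following holds for every $t\ge2$ and every even $q\ge4D$. If the formula is $\delta$-far and the signatures are regular, then the output of Algorithm~\ref{alg:reduction} is $\kappa q$-sparse with probability $1-O(2^{-m})$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sound}.
\end{proof}

\begin{theorem}[Clique versus sparse]
\label{thm:sparse}
Assume Gap-ETH. There is an absolute constant $K_0$ such that for all integers $C,t\ge2$, no randomized algorithm running in time $O(s^C)$ distinguishes $t$-colored graphs on $s$ vertices that have a $t$-clique from those that are $K_0C$-sparse.
\end{theorem}
\begin{proof}
Let $q$ be the least even integer with $q\ge24CD/\rho$. Then $\kappa q\le K_0C$ for an absolute integer $K_0$. Suppose such an algorithm exists, and reduce its error to $2^{-m}$ by repetition. Given a formula, draw the signatures once. Run Algorithm~\ref{alg:reduction} independently $\lceil 10\cdot2^{\rho m/2}\rceil$ times, and accept if the algorithm reports a clique in one of the resulting graphs. Abort if the signatures are not regular.

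By \eqref{eq:complete}, a satisfiable formula is accepted with probability at least $1-e^{-10}-o(1)$. By Theorem~\ref{thm:sound}, a $\delta$-far formula is accepted with probability $O(2^{\rho m/2-m})=o(1)$. The total time is
\[
 2^{\rho m/2}\cdot2^{6CDm/q}\,\mathrm{poly}(m)\le 2^{3\rho m/4}\,\mathrm{poly}(m),
\]
which contradicts Gap-ETH.
\end{proof}

The linear relation between the exponent and the sparsity cannot be improved. A $\Delta$-sparse graph with $t>\Delta$ has no $(\Delta+1)$-clique, and this can be checked in time $O(s^{\Delta+1})$.

\section{Inference in Markov Networks}
\label{sec:inference}

A \emph{network} $A$ consists of the nodes $[t]$ and a finite nonempty list $\Ccal$ of cliques. A clique $c$ is a tuple of at most $r$ nodes, where $r\ge2$, with a type $\sigma(c)$ and a rational weight $\omega_c>0$. Cliques of one type have the same length, and no two cliques have both the same tuple and the same type. An input is a number of states $s$ and a nonnegative table $\theta_\sigma$ for each type, indexed by tuples of states. Computing $M(\theta)$ from \eqref{eq:score} and \eqref{eq:oracles} is the maximum homomorphism problem of \cite{RWZ21}. The network is \emph{untied} if all its cliques have different types.

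The local relaxation assigns to each clique $c$ a distribution $\mu_c$ on the labelings of its nodes. Any two of these distributions must have the same marginal on their common nodes. Define
\begin{equation}
\label{eq:lp}
 \LP(\theta)=\max_{\mu}\sum_{c\in\Ccal}\omega_c\,\EE_{\mu_c}\,\theta_{\sigma(c)}(y_c),
 \qquad
 \gap(A)=\sup_{s,\ \theta:\,M(\theta)>0}\frac{\LP(\theta)}{M(\theta)}.
\end{equation}
This linear program has at most $|\Ccal|s^r$ variables. For $r=2$ its feasible set is the usual local polytope.

An algorithm has \emph{ratio} $\alpha$ on $A$ if for every input it returns a number between $M(\theta)$ and $\alpha M(\theta)$ with probability at least $2/3$. So the local relaxation has ratio $\gap(A)$. An algorithm that finds a labeling of score at least $M(\theta)/\alpha$ also gives ratio $\alpha$. In a running time $O(s^C)$ the hidden constant may depend on $A$ in any way, and the bound is needed only for rational entries of $O(\log s)$ bits.

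\subsection{Approximation Ratios}
\label{sec:ratios}

Fix any rational input $\theta$ and a rational optimal solution $\mu$ of \eqref{eq:lp}, and put $u_c=\EE_{\mu_c}\theta_{\sigma(c)}(y_c)$. Given a $t$-colored graph $B$, we form a new input $\theta^B$ whose states are the vertices of $B$. Set
\[
 \theta^B_\sigma(\beta_1,\dots,\beta_j)=u_c
\]
if $(\col\beta_1,\dots,\col\beta_j)$ is a clique $c$ of type $\sigma$ and all distinct vertices among $\beta_1,\dots,\beta_j$ are adjacent in $B$. All other entries are zero.

When tables are tied, a labeling can earn a reward by giving node $v$ a state whose color is not $v$, and it can use one color many times. The next lemma shows that every such labeling of a sparse graph can be used to round $\mu$.

\begin{lemma}
\label{lem:round}
If $B$ has a $t$-clique, then $M(\theta^B)\ge\LP(\theta)$. If $B$ is $\Delta$-sparse, then
\[
 M(\theta^B)\le 2\,(r-1)!\,(2r\Delta)^{r-1}\,M(\theta).
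\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:round}.
\end{proof}

\begin{theorem}[Optimality of the local relaxation]
\label{thm:main}
Assume Gap-ETH. For every $r\ge2$ there is a constant $K_r$ such that, for every network $A$ with cliques of size at most $r$ and every integer $C\ge r$, every randomized algorithm that runs in time $O(s^C)$ on $A$ has ratio
\[
 \alpha\ \ge\ \frac{\gap(A)}{K_r\,C^{\,r-1}}.
\]
\end{theorem}
\begin{proof}
Let $K_r=2(r-1)!(2rK_0)^{r-1}$ and $K=K_rC^{r-1}$. If $\alpha K<\gap(A)$, fix a rational input $\theta$ with $\LP(\theta)>\alpha KM(\theta)$. Given a graph $B$ on $s$ vertices, write down $\theta^B$ in time $O(s^r)$ and run the algorithm on it. By Lemma~\ref{lem:round}, the answer is at least $\LP(\theta)$ if $B$ has a $t$-clique, and at most $\alpha KM(\theta)$ if $B$ is $K_0C$-sparse. This contradicts Theorem~\ref{thm:sparse}.
\end{proof}

A polynomial-time algorithm for a class of networks has one exponent $C$ for all of them. We therefore obtain a classification that covers every order of approximation at once.

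\begin{corollary}
\label{cor:classes}
Assume Gap-ETH. Let $\mathcal A$ be any class of networks with bounded clique size, and let $\alpha:\mathcal A\to[1,\infty)$ be any function. There is a polynomial-time algorithm with ratio $O(\alpha(A))$ on $\mathcal A$ if and only if $\gap(A)=O(\alpha(A))$ on $\mathcal A$.
\end{corollary}

For untied pairwise networks the answer is a familiar graph parameter. The \emph{degeneracy} of a graph is the largest minimum degree of any of its subgraphs.

\begin{corollary}[Untied pairwise networks]
\label{cor:graphs}
Assume Gap-ETH, and let $C\ge2$ be an integer.
\begin{enumerate}
\item On a graph of degeneracy $d\ge1$, ratio $d$ is attainable in time $O(s^2)$, and every algorithm running in time $O(s^C)$ has ratio at least $d/(2K_0C)$.
\item On the complete graph with $t\ge C$ nodes, the best ratio attainable in time $O(s^C)$ is $\Theta(t/C)$. In particular, for no function $f$ does Max-2-CSP on $t$ variables have an $o(t)$-approximation in time $f(t)s^{O(1)}$.
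\end{enumerate}
\end{corollary}
\begin{proof}
The edges split into $d$ forests. The sum of the $d$ forest optima lies between $M(\theta)$ and $dM(\theta)$, and dynamic programming computes it in time $O(s^2)$.

For the lower bound, take a subgraph with $t'$ nodes and minimum degree $d$. Given $B$, let the table of an edge $vv'$ of this subgraph be the indicator of the edges of $B$ from color $v$ to color $v'$. Let all other tables be zero. If $B$ has a $t$-clique, the optimum is at least $dt'/2$. Suppose instead that $B$ is $K_0C$-sparse. Only nodes labeled by a state of their own color contribute to the score. These are at most $t'$ vertices of $B$ with distinct colors, so they span fewer than $K_0Ct'$ edges. Now apply Theorem~\ref{thm:sparse}.

The complete graph has $d=t-1$, which gives the lower bound in the second claim. For the upper bound, split the nodes into $\lceil t/(C-1)\rceil$ groups of size at most $C-1$. For each group, maximize the total potential of the edges that touch it. This takes time $O(s^C)$: enumerate the labelings of the group, and optimize each remaining node separately. The sum of these maxima has ratio $\lceil t/(C-1)\rceil$.
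\end{proof}

No parameter of the graph alone can play this role for tied networks. A complete bipartite graph whose edges are all directed from left to right and share one table has $\gap(A)=1$, whatever its degeneracy.

\subsection{The Partition Function and Connection to CRFs}
\label{sec:crf}

Replacing the maximum by a soft maximum speeds up training \cite{ZSV10}, but it does not change which networks admit good approximations. For nonnegative tables,
\[
 \max\{M(\theta),\ t\ln s\}\ \le\ \ln Z(\theta)\ \le\ M(\theta)+t\ln s .
\]
Hence $\LP(\theta)+t\ln s$ approximates $\ln Z(\theta)$ with ratio $\gap(A)+1$. In the other direction, $s^{-1}\ln Z(s\theta^B)=M(\theta^B)+o(1)$ as $s\to\infty$. So the lower bounds in Theorem~\ref{thm:main} and Corollary~\ref{cor:graphs} hold for $\ln Z$ as well. Cosson and Shah \cite{CS21} bounded the ratio of the tree-reweighted approximation to $\ln Z$ in terms of the fractional arboricity, which is within a factor of two of the degeneracy. For large state spaces, their guarantee is thus optimal up to a constant on every graph.

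\section{Training by Exploiting the Relaxation}
\label{sec:training}

\subsection{Basics}

Consider $n$ examples on a network $A$, with nonnegative features and label losses, and weights $\wb\ge0$. Example $i$ gives loss-augmented tables $\theta^i(\wb)\ge0$ and a threshold $b_i(\wb)$, both affine in $\wb$. For $\gamma\ge1$ let
\begin{equation}
\label{eq:objective}
 J_\gamma(\wb)=\frac\lambda2\|\wb\|^2+\frac1n\sum_{i=1}^n\bigl[\gamma M(\theta^i(\wb))-b_i(\wb)\bigr]_+ .
\end{equation}
When $b_i$ is the score of the correct labeling, $J_1$ is the \mcn\ objective. The same form covers detection. There the correct output may be a background label, with score $w_0$, which should beat every labeling by a unit margin. In that case $b_i(\wb)=w_0-1$.

A \emph{$\gamma$-trainer} is an algorithm that, given $\epsilon>0$, returns $\hat\wb\ge0$ with
\[
 J_1(\hat\wb)\le\min_{\wb\ge0}J_\gamma(\wb)+\epsilon .
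\]
In words, it must fit the data whenever some weight vector fits them with the scores of all competitors inflated by $\gamma$. The least feasible $\gamma$ is the extra margin that the topology demands of an efficient learner.

\subsection{Efficient Computation}

Replace $\gamma M$ by $\LP$ in \eqref{eq:objective}. The resulting objective lies between $J_1$ and $J_{\gap(A)}$. By linear programming duality, minimizing it is a convex quadratic program of polynomial size. This is the relaxed training method of \cite{TGK04}, and it is a $\gap(A)$-trainer.

On an untied graph of degeneracy $d$ one can use the sum of the $d$ forest optima instead. Each loss is then a maximum of at most $1+s^{dt}$ affine functions, and its entropic smoothing is computed by sum-product on forests. The excessive gap method of \cite{ZSV10} yields a $d$-trainer with $O\bigl(G\sqrt{dt\ln s/(\lambda\epsilon)}\bigr)$ iterations, where $G$ bounds the norms of the gradients of these affine functions.

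\subsection{Optimality}

A trainer returns only a weight vector, and need not estimate $M$. A lower bound for training therefore requires a further argument. For this we use \emph{nonuniform} Gap-ETH, in which the algorithms of Definition~\ref{def:geth} may also read advice that depends only on $m$.

\begin{theorem}
\label{thm:train}
Assume nonuniform Gap-ETH. For every network $A$ with cliques of size at most $r$ and every integer $C\ge r$, every randomized $\gamma$-trainer that runs in time $O(s^C)$ has
\[
 \gamma\ \ge\ \frac{\gap(A)}{6K_r\,(C+4)^{r-1}} .
\]
This holds even with three examples, three weights, $\lambda=1/100$ and $\epsilon=1/10$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:train}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have made two contributions. The first is Theorem~\ref{thm:sparse}, which derives from a worst-case hypothesis the kind of local sparsity that \cite{MRS21} obtained from random graphs, with the optimal exponent. The second is the conversion of any integrality gap instance into a hard instance on the same network. Together they determine how the quality of efficient inference and training depends on the topology, up to a constant factor. The local relaxation pays this price on every network, and no other polynomial-time method can avoid it.

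The results have two limitations beyond the hypothesis itself. They concern a growing number of states. With a fixed number of states, a random labeling already has ratio $s^r$, so the topology cannot force an unbounded ratio. Also, the constants $K_r$ are large and depend on the constants in Gap-ETH. Theorem~\ref{thm:main} therefore says nothing when $\gap(A)$ is small. In particular, it does not settle the question of \cite{RWZ21} about which classes admit approximation schemes.

It would be interesting to weaken the hypothesis. Our reduction uses Gap-ETH in an essential way, since it spends on hashing a constant fraction of the number of bits in an assignment. Another question is whether Definition~\ref{def:sparse} can count neighbors in place of colors. That would give the optimal inapproximability of densest subgraph from the same hypothesis.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:sound}}
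\label{app:sound}

We choose the constants in the following order:
\[
 L=\lceil104/\rho\rceil,\qquad \kappa=16L,\qquad \zeta=\frac1{1024L}.
\]
Let $\eta$ be given by Lemma~\ref{lem:paths} for this $\zeta$, and let $D$ be a multiple of $4$ with $12(1-\eta)^{D/4}<\delta$. It is important that $L$ does not depend on $D$. Put $\Delta=\kappa q$. Note that $P$ is even and $P\ge q\ge4D$. We fix regular signatures, and take $m$ large enough that $h\ge\rho m/(2P^2)$.

We begin with two lemmas. The first says that a small amount of agreement between two choices of values is enough to decode an assignment.

\begin{lemma}[Decoding]
\label{lem:decode}
Let $f$ and $g$ be partial maps, each sending a block to a value on that block. Suppose that $f(x)$ and $g(y)$ are defined and consistent for at least $\zeta P^2$ pairs $(x,y)\in\Bcal^2$. Then the formula is not $\delta$-far.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:paths} to the bipartite graph formed by these pairs, and obtain $X$ and $Y$. Call $(\tau^1,\tau^2,\tau^3,\tau^4)\in\Bcal^D$ \emph{good} if the following three conditions hold.
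\begin{enumerate}
\item $\tau^1$ has an entry in $X$. Let $x$ be the first one.
\item $\tau^3$ has an entry in $Y$. Let $y$ be the first one.
\item For some $i\le D/4$, the blocks $x'=\tau^2_i$ and $y'=\tau^4_i$ are such that $xy'$, $x'y'$ and $x'y$ are edges.
\end{enumerate}
A uniform element of $\Bcal^D$ fails to be good with probability at most $3(1-\eta)^{D/4}$. By \eqref{eq:regular}, at most $12(1-\eta)^{D/4}m<\delta m$ occurrences have a spliced signature that is not good.

For each variable $z$, let $y$ be the first entry of $\tau^3_{a(z)}$ in $Y$, and set $z$ as $g(y)$ does. If there is no such entry, set $z$ arbitrarily. Consider a clause $a$ all of whose occurrences have good spliced signatures. The block $x$ is the same for all these occurrences, since it depends only on $\tau^1_a$. For a variable $z$ of $a$, the blocks $x,x'$ contain $a$ and the blocks $y,y'$ contain $a(z)$. So all four of the values
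\[
 f(x),\quad g(y'),\quad f(x'),\quad g(y)
\]
assign $z$, and consecutive ones are consistent. Hence our assignment agrees with $f(x)$ on every variable of $a$, and therefore satisfies $a$. Fewer than $\delta m$ clauses are violated.
\end{proof}

The second lemma records the effect of hashing. Let $H$ be a graph whose vertices are values, and let $e(H)$ be its number of edges. For a clause $a$, let $H_a$ be the subgraph induced by the values whose block contains $a$. Define
\[
 \comp(H)=\sum_a\ (\text{number of connected components of }H_a).
\]

\begin{lemma}[Hashing]
\label{lem:hash}
With probability $1-O(2^{-m})$, every graph $H$ on at most $tP$ values, all of whose edges are consistent and allowed pairs, satisfies
\begin{equation}
\label{eq:hash}
 h\,e(H)\le3\comp(H)+m .
\end{equation}
\end{lemma}
\begin{proof}
Number the vertices of $H$. Its \emph{shape} consists of the number of vertices, the block of each vertex, and the set of edges. The number of shapes does not depend on $m$, and the shape determines $e(H)$ and $\comp(H)$.

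Fix a shape that violates \eqref{eq:hash}. A value is determined by its restrictions to the clauses in its block. If all edges are consistent, the restriction to a clause $a$ is constant on each component of $H_a$, and there are at most $8$ choices for it. So the shape can be filled with distinct values, consistent along the edges, in at most $8^{\comp(H)}$ ways. In each of them the edges are $e(H)$ distinct pairs, which are all allowed with probability $2^{-he(H)}$. The shape therefore occurs with probability at most $2^{3\comp(H)-he(H)}\le2^{-m}$.
\end{proof}

Assume from now on that the conclusion of Lemma~\ref{lem:hash} holds and that $B$ is not $\Delta$-sparse. We will construct maps $f$ and $g$ as in Lemma~\ref{lem:decode}, which proves the theorem.

There is a nonempty set $\Gamma$ of at most $t$ vertices of $B$, each of which has neighbors in $\Gamma$ of at least $\Delta$ distinct colors. Below, all vertices of $B$ and all their neighbors are taken from $\Gamma$. Let $\Tcal_0$ be the set of values held by these vertices, so that $|\Tcal_0|\le tP$. Let $H_0$ be the graph on $\Tcal_0$ in which two distinct values are joined if they are held by two adjacent vertices. Every edge of $H_0$ is consistent and allowed.

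Call $\Tcal\subseteq\Tcal_0$ \emph{rich} if every $\beta\in\Gamma$ has at least three quarters of its $P/q$ values in $\Tcal$.

\paragraph{Step 1: The neighbors of a vertex cover half of the blocks.}
Let $\Tcal$ be rich and $\beta\in\Gamma$. Let $S_\beta$ be the set of blocks on which some neighbor of $\beta$ holds a value of $\Tcal$. We claim that
\begin{equation}
\label{eq:cover}
 |S_\beta|\ge P/2 .
\end{equation}
Choose $\Delta$ neighbors of $\beta$ with distinct colors, and let $\nu(b)$ be the number of these colors that own $b$. For a uniform block, $\nu(b)$ is binomial with parameters $\Delta$ and $1/q$. Hence $\sum_b\nu(b)^2\le(\kappa^2+\kappa)P$. Richness gives
\[
 \sum_{b\in S_\beta}\nu(b)\ge\Delta\cdot\frac{3P}{4q}=\frac{3\kappa P}{4}.
\]
By Cauchy--Schwarz, $|S_\beta|\ge\frac9{16}\cdot\frac{\kappa}{\kappa+1}P\ge P/2$, because $\kappa\ge8$. In particular $|\Tcal|\ge P/2$.

\paragraph{Step 2: Every rich family has a value of small degree.}
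Let $\Tcal$ be rich, and let $H$ be the subgraph of $H_0$ induced by $\Tcal$. We claim that $H$ has a vertex of degree at most $LP$.

For a value $T\in\Tcal$ and a clause $a$ in its block, let $k(T,a)$ be the size of the component of $T$ in $H_a$. Then
\[
 \comp(H)=\sum_{T\in\Tcal}\ \sum_{a\text{ in the block of }T}\frac1{k(T,a)} .
\]
Fix $T$. Let $b$ be its block, and let $\beta$ be a vertex that holds it. On each block of $S_\beta\setminus\{b\}$ there is a neighbor of $T$ in $H$. So $k(T,a)\ge1+\chi(\tau_a)$, where $\chi(\tau)$ is the number of distinct blocks of $S_\beta\setminus\{b\}$ that appear in $\tau$.

Consider a uniform $\tau$ conditioned on having $b$ in a given position, and reveal the other $D-1$ entries one at a time. Each is a previously unseen block of $S_\beta\setminus\{b\}$ with conditional probability at least $1/2-D/P\ge1/4$. Thus $\chi(\tau)$ stochastically dominates a binomial variable with parameters $D-1$ and $1/4$. A binomial variable $\xi$ with parameters $k$ and $p$ satisfies $\EE[1/(1+\xi)]\le1/((k+1)p)$. Therefore $\EE[1/(1+\chi(\tau))]\le4/D$. Summing over the $D$ possible positions of $b$ and using \eqref{eq:regular},
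\[
 \sum_{a\text{ in }b}\frac1{k(T,a)}\ \le\ D\cdot P^{D-1}\cdot\frac{2m}{P^D}\cdot\frac4D\ =\ \frac{8m}{P}.
\]
The factor $D$ has canceled, and $\comp(H)\le8m|\Tcal|/P$. By Step~1 we also have $m\le2m|\Tcal|/P$. Now \eqref{eq:hash} gives
\[
 e(H)\ \le\ \frac{26\,m\,|\Tcal|}{Ph}\ \le\ \frac{52\,P\,|\Tcal|}{\rho}.
\]
The average degree of $H$ is at most $104P/\rho\le LP$, as claimed.

\paragraph{Step 3: Some vertex holds many values of small degree.}
Start from $\Tcal_0$, which is rich. As long as the current family is rich, delete from it a value supplied by Step~2. Richness must eventually fail. From now on $\Tcal$ denotes the last rich family, and $\beta_0\in\Gamma$ is a vertex at which richness fails after the next deletion.

Call a value of $\Tcal_0$ \emph{light} if it has at most $LP$ neighbors in $H_0$ that belong to $\Tcal$. Every deleted value, including the last one, is light, because it was deleted from a family that contains $\Tcal$. So more than a quarter of the values held by $\beta_0$ are light.

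\paragraph{Step 4: Neighborhoods overlap.}
Choose neighbors $\beta_1,\dots,\beta_\Delta$ of $\beta_0$ with distinct colors. By \eqref{eq:cover}, for each $j$ there is a set $N_j\subseteq\Tcal$ of exactly $P/2$ values, on distinct blocks, each held by some neighbor of $\beta_j$.

Let $b$ be uniform among the blocks owned by $\col\beta_0$. Let $T_b$ be the value that $\beta_0$ holds on $b$, and let
\[
 I=\{j\in[\Delta]:\ \col\beta_j\text{ owns }b\}.
\]
The colors of $\beta_0,\dots,\beta_\Delta$ are all distinct. So $I$ contains each $j$ independently with probability $1/q$, and Chebyshev's inequality gives $\Pr[|I|<\kappa/2]\le4/\kappa\le1/8$. By Step~3, with probability at least $1/8$ the value $T_b$ is light and $|I|\ge\kappa/2=8L$.

Suppose this event occurs. For $j\in I$, the vertex $\beta_j$ holds a value on $b$ that is consistent with $T_b$, so it holds $T_b$ itself. Every member of $N_j$ is then equal to $T_b$ or adjacent to it in $H_0$. Hence $|\bigcup_{j\in I}N_j|\le LP+1\le2LP$. By Cauchy--Schwarz,
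\[
 \sum_{\substack{j,k\in I\\ j\ne k}}|N_j\cap N_k|
 \ \ge\ \frac{(|I|P/2)^2}{2LP}-\frac{|I|P}{2}
 \ \ge\ \frac{|I|^2P}{16L}
 \ \ge\ \frac{\kappa^2P}{64L}.
\]
The left side is always nonnegative, and its expectation is $q^{-2}\sum_{j\neq k}|N_j\cap N_k|$, with $j$ and $k$ ranging over $[\Delta]$. It follows that $\sum_{j\ne k}|N_j\cap N_k|\ge\Delta^2P/(512L)$. We can therefore fix $k$ with
\begin{equation}
\label{eq:overlap}
 \frac1\Delta\sum_{j=1}^\Delta|N_j\cap N_k|\ \ge\ \frac{P}{512L}.
\end{equation}

\paragraph{Step 5: The two maps.}
Let $g(y)$ be the member of $N_k$ on block $y$, if there is one. For each block $x$ that is owned by one of the colors $\col\beta_1,\dots,\col\beta_\Delta$, choose $j(x)$ uniformly among the indices of these owners. Let $f(x)$ be the value that $\beta_{j(x)}$ holds on $x$.

A uniform block $x\in\Bcal$ has such an owner with probability $1-(1-1/q)^\Delta\ge1/2$. By symmetry, $\Pr[j(x)=j]\ge1/(2\Delta)$ for each $j$. Every member of $N_{j(x)}$ is held by a neighbor of $\beta_{j(x)}$, and so is consistent with $f(x)$. Thus $f(x)$ is consistent with $g(y)$ for at least $|N_{j(x)}\cap N_k|$ blocks $y$. By \eqref{eq:overlap}, the expected number of consistent pairs is at least
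\[
 P\cdot\frac1{2\Delta}\sum_{j=1}^\Delta|N_j\cap N_k|\ \ge\ \frac{P^2}{1024L}\ =\ \zeta P^2 .
\]
Some choice of $f$ attains this number. Lemma~\ref{lem:decode} then shows that the formula is not $\delta$-far. \qed

\section{Proof of Lemma~\ref{lem:round}}
\label{app:round}

A $t$-clique of $B$ has one vertex of each color. Labeling node $v$ by the vertex of color $v$ gives the score $\sum_c\omega_cu_c=\LP(\theta)$. This proves the first claim.

Now let $B$ be $\Delta$-sparse, and put $K=2(r-1)!(2r\Delta)^{r-1}$. Let $\yb$ be any labeling of the nodes by vertices of $B$, and let $\Gamma$ be its image, so that $|\Gamma|\le t$. We construct a random map $\phi$ from $\Gamma$ to the states of $\theta$ with the following property.
\begin{itemize}
\item[$(*)$] Let $Q\subseteq\Gamma$ be a set of pairwise adjacent vertices whose colors are exactly the nodes of a clique $c\in\Ccal$. Then there is an event of probability at least $1/K$, conditional on which the states $\phi(\beta)$ for $\beta\in Q$, indexed by their colors, have distribution $\mu_c$.
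\end{itemize}
This suffices. Since $\theta\ge0$, property $(*)$ implies that for every type $\sigma$ and every tuple from $\Gamma$,
\[
 \EE\,\theta_\sigma\bigl(\phi(\beta_1),\dots,\phi(\beta_j)\bigr)\ \ge\ \theta^B_\sigma(\beta_1,\dots,\beta_j)/K .
\]
Summing over the cliques of $A$ gives $M(\theta)\ge\EE\,\theta(\phi\circ\yb)\ge\theta^B(\yb)/K$.

\paragraph{Ordering.}
Repeatedly remove from $\Gamma$ the vertex supplied by Definition~\ref{def:sparse}, and list the vertices in the reverse order of removal. Let $R(\beta)$ be the set of colors of the neighbors of $\beta$ that come before it in this list. Then $|R(\beta)|<\Delta$.

\paragraph{Sampling.}
Consider the sequences $(v_1,\dots,v_j)$ of distinct nodes that lie in a common clique. By local consistency, $\mu$ has a well-defined marginal on each such set of nodes. In order of increasing length, draw a state $\xi(v_1,\dots,v_j)$ from the conditional distribution of $v_j$ under this marginal, given that each $v_i$ with $i<j$ has state $\xi(v_1,\dots,v_i)$. If $v_1,\dots,v_j$ are the nodes of $c$ in any order, then the chain rule shows that
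\begin{equation}
\label{eq:chain}
 \bigl(\xi(v_1),\ \xi(v_1,v_2),\ \dots,\ \xi(v_1,\dots,v_j)\bigr)\ \text{ has distribution }\mu_c .
\end{equation}

\paragraph{Choosing a sequence.}
Independently of $\xi$, give each color $v$ an independent priority $p_v$, uniform in $[0,1]$. Let $\pi=1/(2r\Delta)$. For $\beta\in\Gamma$, list the colors $v\in R(\beta)$ with $p_v<\min\{\pi,p_{\col\beta}\}$ in order of increasing priority, and append $\col\beta$. Let $\phi(\beta)$ be $\xi$ of this sequence if that is defined, and an arbitrary state otherwise.

To verify $(*)$, write $Q=\{\beta_1,\dots,\beta_j\}$ in the order of our list, and let $v_i=\col\beta_i$. Then $j\le r$ and $v_1,\dots,v_{i-1}\in R(\beta_i)$. Consider the event that
\[
 p_{v_1}<\dots<p_{v_{j-1}}<\pi
\]
and that every other color in $\{v_j\}\cup R(\beta_1)\cup\dots\cup R(\beta_j)$ has priority at least $\pi$. There are at most $r\Delta$ such other colors. So the event has probability at least
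\[
 \frac{\pi^{j-1}}{(j-1)!}\,(1-r\Delta\pi)\ \ge\ \frac{\pi^{r-1}}{2\,(r-1)!}\ =\ \frac1K .
\]
On this event the sequence of $\beta_i$ is $(v_1,\dots,v_i)$ for every $i$. The event is independent of $\xi$, so $(*)$ follows from \eqref{eq:chain}. \qed

\section{Proof of Theorem~\ref{thm:train}}
\label{app:train}

Under nonuniform Gap-ETH, Theorem~\ref{thm:sparse} holds for algorithms with advice that depends on $s$. The proof is the same, after padding each graph with isolated vertices so that $s$ depends only on $m$.

Let $\Delta=K_0(C+4)$ and $K=K_r(C+4)^{r-1}$, and suppose that $6\gamma K<\gap(A)$. Choose a rational input $\theta$ with $\LP(\theta)>6\gamma KM(\theta)$, and scale it so that $\LP(\theta)=2$. By Lemma~\ref{lem:round},
\[
 M(\theta^B)\ge2\ \text{ if $B$ has a $t$-clique},\qquad
 M(\theta^B)\le\frac1{3\gamma}\ \text{ if $B$ is $\Delta$-sparse}.
\]

\paragraph{A trainer compares two graphs.}
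Given graphs $B_1$ and $B_2$ on $s$ vertices, use the weights $(w_0,w_1,w_2)$ and three examples:
\[
 \theta^i(\wb)=w_i\,\theta^{B_i},\quad b_i(\wb)=w_0-1\quad(i=1,2);
 \qquad
 \theta^3(\wb)=0,\quad b_3(\wb)=w_1+w_2-w_0-1 .
\]
The first two are background examples. The third asks that an object of score $w_1+w_2$ beat the background by a unit margin.

Suppose that $B_1$ is $\Delta$-sparse and $B_2$ has a $t$-clique. At $\wb=(2,3,0)$ all three losses in $J_\gamma$ vanish, so $\min J_\gamma\le13\lambda/2=0.065$. The trainer therefore returns $\wb$ with $J_1(\wb)\le0.165<1/6$, and each of the three losses in $J_1(\wb)$ is below $1/2$. The second and third losses give
\[
 2w_2<w_0-\tfrac12,\qquad w_1+w_2>w_0+\tfrac12 .
\]
Hence $w_1>w_2$. The case with the two graphs exchanged is symmetric. So whenever one graph is sparse and the other has a $t$-clique, the sparse one receives the larger weight.

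\paragraph{Comparisons suffice to decide.}
We use the standard tournament argument for selective sets. There are $2^{O(s^2)}$ colored graphs on $s$ vertices. For each unordered pair, run the trainer $O(s^2)$ times with the two graphs in lexicographic order. Let the \emph{winner} be the graph that receives the larger weight more often, with ties broken lexicographically. By a union bound we can fix the random bits, as advice, so that every $\Delta$-sparse graph wins against every graph with a $t$-clique.

The graphs with a $t$-clique now form a tournament. In any tournament, some member wins against at least half of the others. Select such a member, remove it together with those that it beats, and repeat. This yields a set $\mathcal D$ of $O(s^2)$ graphs with a $t$-clique, such that every other graph with a $t$-clique loses to some member of $\mathcal D$. Add $\mathcal D$ to the advice.

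Given $B$, report a clique if $B$ belongs to $\mathcal D$ or loses to one of its members. This is correct on graphs with a $t$-clique and on $\Delta$-sparse graphs. It uses $O(s^4)$ runs of the trainer, and so takes time $O(s^{C+4})$. This contradicts the nonuniform form of Theorem~\ref{thm:sparse}. \qed

\end{document}
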